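# Pose consensus over switching networks: treewidth decides when unwinding can be avoided

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines on which networks rigid bodies can reach consensus from every initial condition without unwinding when the topology switches. Messages take one round to cross a link, and in each round links may fail in either direction, provided that a directed spanning tree remains. All deterministic protocols are allowed, including hybrid ones with unlimited memory, and convergence must be uniform over the switching signals. The state space is a closed connected manifold times a Euclidean space.

We prove that a stable and convergent protocol exists if and only if the homotopy groups of the state space vanish in all dimensions below the treewidth of the network. In that case, labeled agents that know the network and share a reference frame can converge exponentially, even under joint connectivity and bounded delays. For SE(3), the admissible networks are exactly the trees. On any other network, every convergent protocol takes some almost synchronized teams almost a half turn away from where they started. The attitudes at which this happens satisfy a sharp volume bound, attained by averaging dual quaternion logarithms. Cooperative manipulation and discrete agreement tasks are treated in the same model.

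## 1. Introduction

Teams of robots often need to agree on a position and an orientation while communicating through unreliable links. For positions, the problem is well understood. Jadbabaie et al. [1], Moreau [2], and Ren and Beard [3] developed a theory in which local averaging is stable and converges from every initial condition, provided that the links active in each time window of fixed length contain a directed spanning tree. A basic question is whether some protocol gives the same guarantees for poses.

Savino et al. [4] transfer the linear theory to poses by averaging logarithms of unit dual quaternions, and apply it to formations of mobile manipulators. Their protocol is subject to unwinding: bodies that start at almost the same physical pose may rotate far away before they agree. They propose to address this with discontinuous or hybrid controllers, and also to consider switching topologies and delays.

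The proposal is natural. The obstruction of Bhat and Bernstein [5] concerns continuous feedback, and hybrid feedback overcomes it. Mayhew et al. [6] obtain global attitude synchronization in this way, and Lin et al. [7] obtain global pose synchronization, both on fixed undirected trees. Sarlette and Sepulchre [8] handle switching graphs with auxiliary variables or random choices, at the price of almost global or almost sure conclusions. Negative results, such as that of Markdahl [9], concern particular control laws.

Impossibility results for arbitrary protocols come from distributed computing, where Herlihy and Shavit [10] and others developed the topological method presented in [11]. Afek and Gafni [12] relate shared memory to message losses on a complete network, and Fraigniaud et al. [13] study agreement on general networks whose nodes may crash. The closest results to ours are those of Albert and Rajsbaum [14] and Rybicki and Verbitsky [15]. They show that $n$ processes with shared memory can solve wait-free approximate agreement on a simplicial complex exactly when it is $(n-2)$-connected. With at most $k$ crashes, the condition is $(k-1)$-connectivity [15]. The complete-graph case of our threshold is a continuous counterpart of their theorem. Shared memory has no communication graph, however, and the dependence on that graph is our subject.

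### 1.1. Statement of Contributions and Paper Organization

The results concern deterministic protocols in the model of Section 2.3, where the graph may switch in every round and convergence is uniform over the switching signals.

1. On a network of treewidth $k$, a stable and convergent protocol on a space $M$ as in Section 2.2 exists if and only if $\pi_j(M)=0$ for $1\le j<k$. Thus the goals of removing unwinding and tolerating switching, proposed in [4], are compatible on $\mathrm{SE}(3)$ only for trees.
2. When this condition holds, linear averaging followed by a static map converges globally and exponentially, also under joint connectivity and bounded delays. The agents use labels, a common frame, and knowledge of the network.
3. On a network with a cycle, every convergent pose protocol unwinds by angles arbitrarily close to a half turn. We give a sharp lower bound on the size of the set of attitudes where this occurs. A sampled version of the protocol in [4] attains it.
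4. Robots that hold a common load cannot reorient it in bounded time, from all attitudes and under all switching signals, without their grasps sometimes differing by a half turn.
5. A switching network of treewidth $k$ solves the same colorless tasks as shared memory with at most $k$ crashes.

Section 2 fixes the model, and Section 3 constructs the signals used in all the negative results. Section 4 characterizes consensus and quantifies unwinding. Sections 5 and 6 treat formations and discrete tasks, and Section 7 closes with open questions.

## 2. Mathematical Preliminaries

This section collects the notions from graph theory and geometry that are needed later, and defines the class of protocols.

### 2.1. Graph Theory

The *network* is a connected undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. We write $j\sim i$ for adjacent vertices. A nonempty set of vertices is *connected* if it induces a connected subgraph.

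Round $t=1,2,\dots$ is the time interval $(t-1,t]$. A *switching signal* assigns to each round and each agent $i$ a set $N_i(t)$ of vertices adjacent to $i$. The graph of round $t$ has the arcs $j\to i$ with $j\in N_i(t)$. We denote by $\Sigma_B$ the set of signals for which the union of any $B$ consecutive graphs has a directed spanning tree. In $\Sigma_1$, every single graph has one.

A *tree decomposition* of $\mathcal G$ is a tree whose nodes $a$ carry *bags* $X_a\subseteq\mathcal V$ with two properties: every edge lies in some bag, and the nodes whose bags contain a given vertex form a nonempty subtree. The *treewidth* is the least possible value of $\max_a|X_a|-1$, and is always denoted by $k$. It equals $1$ exactly for trees, and is at most $2$ exactly for graphs without a $K_4$ minor [16].

A *bramble* is a family of connected sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set that meets all its members. Seymour and Thomas [17] proved that **a graph of treewidth $k$ has a bramble of order $k+1$**.

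### 2.2. Pose spaces and semialgebraic sets

The state space is $M=M_0\times\mathbb R^d$, where $M_0$ is a compact connected smooth submanifold, without boundary, of a Euclidean space. Examples are $\mathrm{SE}(3)\cong\mathrm{SO}(3)\times\mathbb R^3$ and its double cover $\mathbb S^3\times\mathbb R^3$, the manifold of unit dual quaternions. Distances are Euclidean, and $\operatorname{diam}x=\max_{i,j}\|x_i-x_j\|$ for $x\in M^n$.

We fix $\varepsilon_0>0$ such that the nearest-point projection $\Pi$ onto $M$ is smooth and Lipschitz on the closed $\varepsilon_0$-neighborhood of $M$. Geodesic distance on $M$ is at most a constant times Euclidean distance.

We use two facts about semialgebraic sets [18], with the convention $\dim\emptyset=-\infty$. The dimension of a finite union is the largest dimension of its members. Also, if $g$ is a semialgebraic function on a nonempty semialgebraic set $A$, then

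$$\dim\{u\in A:g(u)=\theta\}<\dim A\quad\text{for all but finitely many }\theta. \tag{1}$$

The support of a nonnegative vector, written $\operatorname{supp}$, is the set of indices of its positive entries.

### 2.3. Protocols

Agent $i$ starts with an input $\xi_i$, which is its initial pose except in Section 6. Everything that it can know after $t$ rounds is contained in its *view*:

$$h_i(0)=(i,\xi_i),\qquad h_i(t)=\Big(h_i(t-1),\ \big(h_j(t-1)\big)_{j\in N_i(t)}\Big). \tag{2}$$

**Definition 1.** A *protocol* is any rule that produces trajectories $x_i:[0,\infty)\to M$, continuous in time and with $x_i(0)=\xi_i$, such that for each integer $t$ the restriction of $x_i$ to $[0,t]$ is a function of $h_i(t)$.

The rule may depend on $\mathcal G$, and no regularity with respect to the view is required. The definition covers deterministic hybrid controllers whose internal variables are initialized locally, with any amount of memory and communication. A round may be a sampling period or, in continuous time, an arbitrarily small link latency.

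**Definition 2.** A protocol is *convergent* if, for every $\xi\in M^n$,

$$\lim_{t\to\infty}\ \sup_{\sigma\in\Sigma_1}\operatorname{diam}x(t)=0.$$

It is *stable* if, for every $\bar x\in M$ and $\varepsilon>0$, there is $\delta>0$ such that agents that all start within $\delta$ of $\bar x$ remain within $\varepsilon$ of $\bar x$, for every $\sigma\in\Sigma_1$.

On $\mathrm{SE}(3)$, stability expresses the absence of unwinding. Convergence need not be uniform in the initial poses.

## 3. Switching signals that hide a parameter

A hybrid controller escapes topological obstructions by making discontinuous decisions. We show that switching can prevent a team from making such a decision jointly. Over a parameter set of dimension at most $k$, the signals can be chosen so that, at every parameter and every time, some agent is unaware of small changes of the parameter.

**Lemma 3.** *Let $D\subset\mathbb R^m$ be a nonempty compact semialgebraic set with $\dim D\le k$, and let $\delta>0$. There exist*

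- *maps $q_i:D\to D$ with finite range and $\|q_i(u)-u\|\le\delta$,*
- *signals $\sigma(u)\in\Sigma_1$, for $u\in D$, and*
- *continuous maps $\varphi^t:D\to[0,\infty)^n\setminus\{0\}$, for $t=0,1,\dots$,*

*with the following property. Given any map $f$ on $D$, consider the executions with inputs $\xi_i=f(q_i(u))$ and signal $\sigma(u)$. Then $h_i(t)$ is constant in a neighborhood of every $u$ such that $\varphi_i^t(u)>0$.*

*Proof.* Fix a bramble of order $k+1$. For $C\subseteq\mathcal V$, let $\operatorname{ord}C$ be the least size of a set that meets all bramble members contained in $C$. Then $\operatorname{ord}\emptyset=0$, $\operatorname{ord}\mathcal V=k+1$, and

$$\operatorname{ord}(C\setminus Z)\ge\operatorname{ord}C-|Z|. \tag{3}$$

Call a connected set *large* if it contains a bramble member, and let $\operatorname{core}C$ be the union of the large subsets of $C$. Any two large sets intersect or are joined by an edge, so $\operatorname{core}C$ is empty or connected. It contains the same bramble members as $C$, so $\operatorname{ord}(\operatorname{core}C)=\operatorname{ord}C$.

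For $\psi\in[0,\infty)^n$, define

$$(U\psi)_i=\max\Big\{\min_{j\in S}\psi_j:\ S\text{ is large and }i\in S\Big\}.$$

The set $\mathcal V$ is large, so $U$ is well defined. It is continuous and semialgebraic, and for every $c$,

$$U\psi\le\psi,\qquad\{i:(U\psi)_i\ge c\}=\operatorname{core}\{i:\psi_i\ge c\}. \tag{4}$$

Taking $c>0$ small gives $\operatorname{supp}U\psi=\operatorname{core}(\operatorname{supp}\psi)$.

Call a continuous semialgebraic map $\psi:D\to[0,\infty)^n$ *admissible* if

$$\dim\{u:\operatorname{supp}\psi(u)=C\}<\operatorname{ord}C\quad\text{for all }C\subseteq\mathcal V. \tag{5}$$

The case $C=\emptyset$ shows that an admissible map never takes the value $0$. If $\psi$ is admissible, so is $U\psi$, because passing to the core preserves $\operatorname{ord}$.

*Step 1: generic cuts preserve admissibility.* Let $\varphi$ be admissible. For each $i$, let $\mathcal F_i$ be a finite family of semialgebraic functions on $\{\varphi_i>0\}$. Given $\theta_i\in(0,1)$, put

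$$W_i=\{u:\varphi_i(u)>0\text{ and }g(u)=\theta_i\text{ for some }g\in\mathcal F_i\}.$$

Write $A_C=\{u:\operatorname{supp}\varphi(u)=C\}$. By (1), we can choose $\theta_1,\dots,\theta_n$ successively so that intersecting with $W_i$ lowers the dimension of every nonempty set $A_C\cap\bigcap_{j\in Z}W_j$ with $Z\subseteq\{1,\dots,i-1\}$. Then (3) and (5) give, for $Z\subseteq C$,

$$\dim\Big(A_C\cap\bigcap_{j\in Z}W_j\Big)\le\dim A_C-|Z|<\operatorname{ord}(C\setminus Z). \tag{6}$$

Now let $\psi$ be a nonnegative continuous semialgebraic map with

$$\operatorname{supp}\psi(u)=\{i\in\operatorname{supp}\varphi(u):u\notin W_i\}.$$

The set where $\operatorname{supp}\psi=C'$ is covered by the sets in (6) with $C\setminus Z=C'$. Hence $\psi$ is admissible.

*Step 2: the inputs.* The constant map $(1,\dots,1)$ is admissible because $\dim D\le k$. Let $\eta=\delta/\sqrt m$. Apply Step 1 to this constant map, with each $\mathcal F_i$ consisting of the functions $u_l/\eta-z$, where $1\le l\le m$ and $z$ is an integer with $|z|\le1+\max_D\|u\|/\eta$.

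Then $W_i$ is the intersection of $D$ with the walls of a cubical grid of side $\eta$, shifted by $\theta_i\eta$ in each coordinate. Select a point of $D$ in each half-open cube of this grid that meets $D$, and let $q_i(u)$ be the point selected in the cube of $u$. Set

$$\psi_i^0=\min_{g\in\mathcal F_i}|g-\theta_i|,\qquad\varphi^0=U\psi^0.$$

The map $\varphi^0$ is admissible. If $\varphi_i^0(u)>0$, then $u$ is interior to its cube, so $h_i(0)$ is constant near $u$.

*Step 3: one round.* Suppose that $\varphi=\varphi^{t-1}$ has been constructed. Apply Step 1 with $\mathcal F_i=\{\varphi_j/\varphi_i:j\sim i\}$ to obtain new thresholds $\theta_i$. Define round $t$ of $\sigma(u)$ by

$$N_i(t)=\{j\sim i:\varphi_j(u)\ge\theta_i\varphi_i(u)\}, \tag{7}$$

and set

$$\psi_i^t=\min\Big\{\varphi_i,\ \min_{j\sim i}|\varphi_j-\theta_i\varphi_i|\Big\},\qquad\varphi^t=U\psi^t.$$

By Step 1, $\varphi^t$ is admissible.

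Suppose that $\varphi_i^t(u)>0$, so that $\psi_i^t(u)>0$. No comparison in (7) is then an equality, and $N_i(t)$ is constant near $u$. Moreover, $\varphi_i(u)>0$, and (7) gives $\varphi_j(u)>0$ for all $j\in N_i(t)$. By induction, the views of $i$ and of these agents at time $t-1$ are constant near $u$. By (2), so is $h_i(t)$.

*Step 4: the graph (7) has a directed spanning tree.* Fix $u$. Let $R$ be the set of vertices reachable from one chosen maximizer of $\varphi_i(u)$. Suppose that $R\ne\mathcal V$, and let $c$ be the largest value of $\varphi_i(u)$ outside $R$.

The set $\{i:\varphi_i(u)\ge c\}$ is connected by (4), and it meets both $R$ and its complement. It therefore contains adjacent vertices $j\in R$ and $i\notin R$. Since $\varphi_j(u)\ge c=\varphi_i(u)$, the arc $j\to i$ is present, which contradicts $i\notin R$. ∎

We write $x_i(t;u)$ for the trajectories in these executions. The next corollary says that a convergent protocol, however discontinuous, acts on them almost like a continuous map.

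**Corollary 4.** *In Lemma 3, let $f:D\to M$ be arbitrary and let the protocol be convergent. For every $\varepsilon>0$ and every sufficiently large integer $t$, there is a continuous $g:D\to M$ such that $\|g(u)-x_i(t;u)\|\le\varepsilon$ for all $i$ and $u$.*

*Proof.* We may assume that $\varepsilon\le\varepsilon_0$. Only finitely many input vectors occur. Hence, for large $t$, we have $\operatorname{diam}x(t;u)\le\varepsilon/2$ for all $u$. Put

$$z(u)=\frac{\sum_i\varphi_i^t(u)\,x_i(t;u)}{\sum_i\varphi_i^t(u)}. \tag{8}$$

Each $x_i(t;\cdot)$ takes finitely many values and is locally constant where $\varphi_i^t>0$, so $z$ is continuous. The point $z(u)$ is within $\varepsilon/2$ of every $x_i(t;u)$, and therefore within $\varepsilon/2$ of $\Pi z(u)$. Take $g=\Pi z$. ∎

## 4. Consensus Protocols

We can now characterize the networks and spaces to which the guarantees of linear consensus extend.

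**Theorem 5.** *Let $\mathcal G$ have treewidth $k$, and let $M$ be as in Section 2.2. The following statements are equivalent.*

*(i) $\pi_j(M)=0$ for $1\le j<k$.*

*(ii) There is a stable and convergent protocol.*

*(iii) There is a protocol with the following property. For all integers $B\ge1$ and $\tau\ge0$ there are $C>0$ and $\lambda\in(0,1)$ such that every execution with signal in $\Sigma_B$, and with additional message delays of at most $\tau$ rounds, has a limit $x_\infty\in M$ with*

$$\|x_i(t)-x_\infty\|\le C\lambda^t\operatorname{diam}\xi\quad\text{for all }i\text{ and }t\ge0. \tag{9}$$

Statement (iii) implies (ii), since (9) gives convergence and also $\|x_i(t)-\xi_i\|\le2C\operatorname{diam}\xi$. The other implications are proved in Sections 4.1 and 4.2. For the usual spaces, the theorem reads as follows.

| State space | First nonzero homotopy group | Networks with a stable and convergent protocol |
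|---|---|---|
| $\mathbb R^d$ | none | all |
| $\mathrm{SE}(2)$, $\mathrm{SO}(3)$, $\mathrm{SE}(3)$ | $\pi_1$ | trees |
| Pointing direction and position, $\mathbb S^2\times\mathbb R^3$ | $\pi_2$ | no $K_4$ minor |
| Unit dual quaternions, with signs distinguished | $\pi_3$ | treewidth at most $3$ |

For example, unit dual quaternions admit such a protocol on every grid with three rows, but not on the $4\times4$ grid.

### 4.1. The Topological Obstruction

*Proof that (ii) implies (i).* Let $1\le j<k$ and let $f:\mathbb S^j\to M$ be continuous. Let $D$ be the unit ball of $\mathbb R^{j+1}$. Extend $f$ to $D$ by $f(u)=f(u/\|u\|)$, with an arbitrary value at the origin.

By stability and compactness of $f(\mathbb S^j)$, there is a single $\delta'>0$ such that agents starting within $\delta'$ of any point of $f(\mathbb S^j)$ stay within $\varepsilon_0/2$ of that point. Choose $\delta$ in Lemma 3 so that $\|f(q_i(u))-f(u)\|\le\delta'$ for all $u\in\mathbb S^j$.

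Corollary 4, with $\varepsilon=\varepsilon_0/2$, gives a continuous $g:D\to M$ with $\|g-f\|\le\varepsilon_0$ on $\mathbb S^j$. On the sphere, $\Pi((1-s)f+sg)$, $0\le s\le1$, is a homotopy from $f$ to a map that extends over the ball. Thus $f$ is null-homotopic. ∎

### 4.2. An Exponentially Convergent Protocol

As in [4], the agents run a linear consensus protocol and map its state to $M$. Here the linear variable is a weight vector in the probability simplex $\Delta\subset\mathbb R^n$, which we equip with the $\ell^1$ norm. Let $y_i(t)$ be the basis vector $e_i$ for $t\le0$, and let

$$y_i(t)=\frac{y_i(t-1)+\sum_{j\in N_i(t)}y_j\big(t-1-\tau_{ij}(t)\big)}{1+|N_i(t)|},\qquad0\le\tau_{ij}(t)\le\tau. \tag{10}$$

Each vector is transmitted together with the initial poses of the agents in its support.

By induction, $\operatorname{supp}y_i(t)$ is connected and contains $i$, and for $t\ge0$ the positive entries of $y_i(t)$ are at least $n^{-t}$. By Proposition A.1, for signals in $\Sigma_B$,

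$$\|y_i(t)-y_\infty\|_1\le C_0\lambda^t, \tag{11}$$

where $C_0$ and $\lambda<1$ depend only on $n$, $B$, and $\tau$.

Fix $B$ and $\tau$, and let $\mathcal Y$ be the closure of the set of all vectors $y_i(t)$ in all such executions. We first show that connected supports survive in the limit.

**Lemma 6.** *Every $y\in\mathcal Y$ has connected support.*

*Proof.* Let $S=\operatorname{supp}y$, and let $\beta$ be the smallest positive entry of $y$. Choose $t_0\ge\tau$ with $2C_0\lambda^{t_0-\tau}\le\beta/2$. Then choose a vector $y'=y_i(t)$ in some execution with

$$\|y'-y\|_1<\min\{\beta/2,\ n^{-t_0}\}.$$

The vector $y'$ is a convex combination of vectors $y_j(s)$, with $0\le s\le t_0$, that lie within $\beta/2$ of it. For $t\le t_0$, use $y'$ itself. For $t>t_0$, use the vectors with $t_0-\tau\le s\le t_0$, together with (10) and (11).

The mass of $y'$ outside $S$ is less than $n^{-t_0}$, so the same holds for one of these vectors, say $y''$. Its positive entries are at least $n^{-t_0}$, so it vanishes outside $S$. Since $\|y''-y\|_1<\beta$, it is positive on $S$. Thus $S=\operatorname{supp}y''$, which is connected. ∎

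A tree decomposition now reduces each weight vector, continuously, to at most $k+1$ agents.

**Lemma 7.** *There is a Lipschitz map $w:\Delta\to[0,\infty)^n$ such that $\operatorname{supp}w(y)\subseteq\operatorname{supp}y$ and $|\operatorname{supp}w(y)|\le k+1$ for all $y$, and such that $w(y)\ne0$ whenever $\operatorname{supp}y$ is connected.*

*Proof.* Choose a tree decomposition with bags of size at most $k+1$, and choose a root. Let $V_a$ be the set of agents that occur only in bags of the subtree rooted at $a$, and write $y(V_a)=\sum_{i\in V_a}y_i$. The sets $V_a$ decrease away from the root and are disjoint for incomparable nodes. Hence the nodes with $y(V_a)\ge2/3$ form a path from the root. Let $a(y)$ be its last node, and define

$$w_i(y)=\operatorname{dist}\big(y,\ \{y'\in\Delta:y'_i=0\text{ or }i\notin X_{a(y')}\}\big).$$

Each $w_i$ is 1-Lipschitz, and $\operatorname{supp}w(y)\subseteq X_{a(y)}\cap\operatorname{supp}y$.

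Suppose that $S=\operatorname{supp}y$ is connected. Put $a=a(y)$, and let $b$ be the last node of the path with $y(V_b)>2/3$. For all $y'$ near $y$, the node $a(y')$ lies between $b$ and $a$. It suffices to find $i\in S$ that belongs to every bag between $b$ and $a$, since then $w_i(y)>0$.

If $b\ne a$, let $c$ be the child of $b$ on the path. Then $y(V_c)=y(V_a)=2/3$, so $S$ meets $V_a$ and its complement but avoids $V_c\setminus V_a$. Thus $S$ contains adjacent agents $j\in V_a$ and $i\notin V_c$. A bag containing both lies in the subtree of $a$, and $i$ also occurs outside the subtree of $c$. Therefore $i$ belongs to every bag between $a$ and $b$.

If $b=a$, take an agent of $S\cap V_a$. If it belongs to $X_a$, we are done. Otherwise it belongs to $V_c$ for a child $c$ of $a$. Since $y(V_c)<2/3$, the set $S$ contains adjacent agents $j\in V_c$ and $i\notin V_c$. Then $i$ occurs both inside and outside the subtree of $c$, so $i\in X_a$. ∎

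It remains to interpolate between $k+1$ poses. The construction is the classical extension over successive skeleta, also used in [14], with uniform Lipschitz bounds added. Let $\Delta_k$ be the set of points of $\Delta$ with at most $k+1$ positive entries.

**Lemma 8.** *Assume (i). There are a constant $L$ and maps $F_\xi:\Delta_k\to M$, for $\xi\in M^n$, such that $F_\xi(e_i)=\xi_i$, the map $F_\xi$ is $(L\operatorname{diam}\xi)$-Lipschitz, and $F_\xi(v)$ depends only on $v$ and on the $\xi_i$ with $v_i>0$.*

*Proof.* In the factor $\mathbb R^d$ we use $\sum_iv_i\xi_i$, so we may assume that $M=M_0$.

First, suppose that a map sends each $e_i$ to $\xi_i$ and is $\Lambda$-Lipschitz on each face of a subcomplex of $\Delta$. We claim that it is $(2\Lambda+\operatorname{diam}\xi)$-Lipschitz on that subcomplex. If the supports of $v$ and $v'$ intersect, normalize the entrywise minimum of $v$ and $v'$. The resulting point lies in both faces and is within $\|v-v'\|_1$ of both points. If the supports are disjoint, then $\|v-v'\|_1=2$, and the images are at most $4\Lambda+\operatorname{diam}\xi$ apart. This proves the claim.

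We define $F_\xi$ on the face spanned by a set $S$, by induction on $j=|S|-1\le k$. If the poses $\xi_S=(\xi_i)_{i\in S}$ have diameter at most $\varepsilon_0$, put $F_\xi(v)=\Pi(\sum_iv_i\xi_i)$. This agrees with the definition on the subfaces, and its Lipschitz constant is at most a fixed multiple of $\operatorname{diam}\xi_S$.

Otherwise, the map is already defined on the boundary of the face. By the claim and compactness of $M_0$, its Lipschitz constant there is bounded independently of $\xi$. Condition (i), or connectedness when $j=1$, allows us to apply Proposition A.2. We choose an extension, as a function of $S$ and $\xi_S$ only, whose Lipschitz constant is also bounded independently of $\xi$. Since $\operatorname{diam}\xi_S>\varepsilon_0$, this constant is at most a fixed multiple of $\operatorname{diam}\xi_S$. A last use of the claim gives $L$. ∎

*Proof that (i) implies (iii).* Let $\hat w=w/\|w\|_1$. After round $t$, agent $i$ computes the reference

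$$z_i(t)=F_\xi\big(\hat w(y_i(t))\big). \tag{12}$$

By Lemmas 7 and 8, this is well defined, involves only initial poses that the agent has received, and satisfies $z_i(0)=\xi_i$. The agent rests during round 1. During round $t+1$, it moves at constant speed along a shortest geodesic from $z_i(t-1)$ to $z_i(t)$. These rules use neither $B$ nor $\tau$.

By Lemmas 6 and 7, $\|w\|_1$ has a positive minimum on the compact set $\mathcal Y$, so $\hat w$ is Lipschitz there. Put $x_\infty=F_\xi(\hat w(y_\infty))$. Lemma 8 and (11) give

$$\|z_i(t)-x_\infty\|\le C_1\lambda^t\operatorname{diam}\xi,$$

with $C_1$ independent of the execution. The lengths of the geodesics satisfy a bound of the same form, and (9) follows. ∎

The next two remarks clarify the assumptions behind the negative part of Theorem 5.

**Remark 9.** Uniformity over the signals is automatic if every execution converges and agreement is never lost, meaning that for each $\varepsilon$ there is $\delta$ such that a diameter below $\delta$ stays below $\varepsilon$ afterwards. Indeed, for fixed $\xi$, König's lemma bounds the first integer time at which the diameter is below $\delta$.

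Uniformity cannot simply be omitted. Let agent $i$ move along a shortest geodesic to $\xi_j$, where $j$ is the first index at which $y_i(t)$ is at least $1/(n+t)$. This protocol is stable, and by (11) every execution eventually reaches consensus, as in the stabilizing consensus of [19]. When (i) fails, however, there is an initial condition and an accuracy for which no deadline can be guaranteed.

**Remark 10.** The obstruction also occurs with instantaneous links and arbitrarily long dwell times, under joint connectivity. Take three agents, and give each agent $i$ a relay $i'$ with the same initial pose. Replace round $t$ of a signal in $\Sigma_1$ on the triangle by two phases of any prescribed length. The first has the arcs $i\to i'$, and the second has the arcs $j'\to i$ for $j\in N_i(t)$.

The union of the two phases has a directed spanning tree. No sender receives anything during a phase, so what agent $i$ knows after $t$ such rounds is still a function of $h_i(t)$. The proof in Section 4.1 applies with $k=2$. Hence no protocol for six rigid bodies on $\mathrm{SE}(3)$ is stable and convergent over this class of signals.

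### 4.3. Pose Consensus and Unwinding

On a network with a cycle, Theorem 5 says that a convergent protocol on $\mathrm{SE}(3)$ is unstable somewhere. We now determine how severe and how widespread this instability must be.

Distances on $\mathrm{SO}(3)$ are now rotation angles in $[0,\pi]$. Given a protocol, call an attitude $R$ *$\delta$-unwinding* if some execution with signal in $\Sigma_1$ has the following two properties:

- All agents start at position $0$, with attitudes within $\delta$ of $R$.
- At some time $t\ge1/\delta$, all their attitudes are at least $\pi-\delta$ away from $R$.

The *unwinding set* $\mathcal W$ consists of the attitudes that are $\delta$-unwinding for every $\delta>0$. Let $\mathcal W_\rho$ be its closed $\rho$-neighborhood, and let $\mu$ be normalized Haar measure.

In [4], a pose with rotation angle $\alpha$, axis $\boldsymbol n$, and position $\boldsymbol p$ has a logarithm with components $(\alpha\boldsymbol n/2,\boldsymbol p/2)$. By the *logarithmic protocol* we mean the iteration (10) applied to these logarithms, with initial signs chosen so that $\alpha\in[0,\pi]$, and with linear interpolation between rounds.

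**Theorem 11.** *Suppose that $\mathcal G$ contains a cycle. For every convergent protocol on $\mathrm{SE}(3)$, the set $\mathcal W$ meets every noncontractible loop in $\mathrm{SO}(3)$, and*

$$\mu(\mathcal W_\rho)\ge\frac{\rho+\sin\rho}{\pi},\qquad0<\rho<\pi. \tag{13}$$

*The logarithmic protocol is convergent and attains equality for every $\rho$.*

*Proof.* An attitude within $\delta'$ of a $\delta$-unwinding attitude is $(\delta+\delta')$-unwinding. Hence every limit of $\delta_l$-unwinding attitudes, with $\delta_l\to0$, belongs to $\mathcal W$. In particular, $\mathcal W$ is closed.

Let $\gamma:\mathbb S^1\to\mathrm{SO}(3)$ be a loop that avoids $\mathcal W$. By compactness, there is $\delta_0>0$ such that no point of $\gamma$ is $\delta_0$-unwinding. Since $k\ge2$, we may apply Lemma 3 to the unit disk, with $f(u)=(\gamma(u/\|u\|),0)$ for $u\ne0$ and $f(0)$ arbitrary. Choose $\delta$ so that, for $u\in\mathbb S^1$, all initial attitudes are within $\delta_0$ of $\gamma(u)$.

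For a large $t\ge1/\delta_0$, Corollary 4 gives a continuous map $g$ from the disk to $\mathrm{SO}(3)$ that is within $\delta_0$ of every agent's attitude at time $t$. For $u\in\mathbb S^1$, some agent is less than $\pi-\delta_0$ away from $\gamma(u)$. Thus $g(u)$ and $\gamma(u)$ are less than $\pi$ apart. The unique shortest geodesics between them give a homotopy, so $\gamma$ is contractible.

To prove (13), let $\widetilde{\mathcal W}\subset\mathbb S^3$ be the preimage of $\mathcal W$. Spherical distances are half the corresponding rotation angles. No component of $\mathbb S^3\setminus\widetilde{\mathcal W}$ contains two antipodal points, because a path between them would project to a noncontractible loop. The components therefore come in antipodal pairs.

Choose one component from each pair. Let $A$ be the set of points in the chosen components at spherical distance greater than $\rho/2$ from $\widetilde{\mathcal W}$. Its normalized volume is $\nu(A)=(1-\mu(\mathcal W_\rho))/2$. Every path from $A$ to $-A$ crosses $\widetilde{\mathcal W}$, so the open $\rho$-neighborhood of $A$ is disjoint from $-A$.

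The spherical isoperimetric inequality [20] states that, among Borel sets of a given volume, caps have the smallest $\rho$-neighborhoods. A cap of radius $(\pi-\rho)/2$ has volume

$$\kappa=\frac{\pi-\rho-\sin\rho}{2\pi},$$

and its $\rho$-neighborhood has volume $1-\kappa$. If $\nu(A)>\kappa$, then $-A$ and the neighborhood of $A$ would have total volume greater than one. Hence $\nu(A)\le\kappa$, which is (13).

The logarithmic protocol is convergent by Proposition A.1. Near an attitude that is not a half turn, the logarithm is continuous, and averaging keeps nearby agents nearby. Thus $\mathcal W$ is contained in the set of half turns. The $\rho$-neighborhood of that set has measure $1-2\kappa$, so equality holds in (13). ∎

In this sense, hybrid logic cannot reduce the unwinding set of logarithmic averaging on a switching network with a cycle.

## 5. Formation Control and Cooperative Manipulation

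In the formation scheme of [4], robot $i$ has an end-effector pose $x_{e,i}$ and a constant desired pose $d_i$ relative to the center of the formation. Its opinion of the center is $x_i=x_{e,i}d_i^{-1}$, and the formation is achieved when the opinions agree. Theorems 5 and 11 apply directly to these opinions. In particular, for agents that can follow the reference (12), stable and convergent formation control on $\mathrm{SE}(3)$ is possible exactly on trees.

When the robots hold a common load, $x_i$ is the pose of the load implied by the $i$-th grasp. The opinions must then stay close throughout the motion. The next theorem shows that this conflicts with global reorientation on every network, even with two robots. It is a geometric form of the impossibility of exact agreement over lossy links [21].

**Theorem 12.** *Let $\delta_0>0$ and let $T$ be a positive integer. Suppose that a protocol on $\mathrm{SE}(3)$ brings all attitudes to less than $\pi/2$ from the identity at time $T$, whenever $\operatorname{diam}\xi\le\delta_0$ and $\sigma\in\Sigma_1$. Then, in one of these executions, two attitudes differ by exactly a half turn at some time in $[0,T]$.*

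*Proof.* Suppose that this never happens. Let $\gamma$ be a noncontractible loop in $\mathrm{SO}(3)$. Since $k\ge1$, we may apply Lemma 3 with $D=\mathbb S^1$ and $f=(\gamma,0)$. Choose $\delta$ so that the initial poses have diameter at most $\delta_0$ and their attitudes are less than $\pi/2$ from $\gamma(u)$.

Parametrize the circle by $s\in[0,2\pi]$, and lift $\gamma$ to unit quaternions $r(s)$, so that $r(2\pi)=-r(0)$. For each $s$, lift the attitude trajectory of agent $i$ to $r_i(t;s)$, starting at spherical distance less than $\pi/4$ from $r(s)$. The inner products $\langle r_i,r_j\rangle$ are initially positive. They stay positive on $[0,T]$, since a zero would mean a relative half turn.

At time $T$, each $r_i$ is less than $\pi/4$ from $1$ or from $-1$. Positivity of the inner products forces the same sign $\chi(s)$ for all agents. By Lemma 3, near each $s$ some agent has a constant trajectory on $[0,T]$, and hence a constant lift. Thus $\chi$ is locally constant. But $s=0$ and $s=2\pi$ give the same execution with opposite lifts, so $\chi(2\pi)=-\chi(0)$, a contradiction. ∎

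This does not apply to a team with a permanent leader, such as the one in the experiment of [4], because the root of a signal in $\Sigma_1$ may change.

## 6. Discrete Agreement Tasks

The same two constructions determine which discrete decisions a switching network can make.

A *colorless task* [11] consists of finite simplicial complexes $\mathcal I$ and $\mathcal O$ and an inclusion-preserving assignment of a subcomplex $\Phi(s)\subseteq\mathcal O$ to each simplex $s$ of $\mathcal I$. We call it *solvable on $\mathcal G$* if, for some $T$, each agent can choose a vertex of $\mathcal O$ from its view $h_i(T)$ so that the following holds. Whenever the inputs form a simplex $s$ and $\sigma\in\Sigma_1$, the outputs form a simplex of $\Phi(s)$. We identify the vertices of each complex with basis vectors, and write $\mathcal I_k$ for the geometric $k$-skeleton of $\mathcal I$.

**Theorem 13.** *A colorless task is solvable on a network of treewidth $k$ if and only if there is a continuous map $g:\mathcal I_k\to|\mathcal O|$ that sends each simplex $s$ into $|\Phi(s)|$.*

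*Proof.* Suppose that the task is solvable. Apply Lemma 3 with $D=\mathcal I_k$ and $\delta<1/(k+1)$, and let $f(u)$ be a vertex at which $u$ has its largest coordinate. That coordinate is at least $1/(k+1)$, so each input $f(q_i(u))$ belongs to $\operatorname{supp}u$. The outputs therefore form a simplex of $\Phi(\operatorname{supp}u)$. Formula (8) at time $T$, with the outputs in place of the poses, defines $g$.

Conversely, suppose that $g$ exists. The agents run (10), and agent $i$ computes

$$v_i=g\Big(\sum_j\hat w_j(y_i(T))\,\xi_j\Big).$$

Define $v_\infty$ in the same way from $y_\infty$. Its support is a simplex of $\Phi(s)$, where $s$ is the set of inputs. Let $\mathcal O$ have $P$ vertices. By (11) and uniform continuity, one choice of $T$ ensures that $\|v_i-v_\infty\|<1/P$ in all executions. Agent $i$ outputs a vertex at which $v_i$ has its largest coordinate. That coordinate is at least $1/P$, so the vertex belongs to $\operatorname{supp}v_\infty$. ∎

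The same condition characterizes the colorless tasks that $n>k$ processes can solve with read-write shared memory and at most $k$ crashes; see [11] and [15, Theorem 1]. Treewidth therefore plays the role of the number of crashes.

For example, in *$m$-set agreement* there are more than $m$ possible input values, and the agents must output at most $m$ distinct values, each of which is some agent's input. This task is solvable on $\mathcal G$ if and only if $m>k$. For $m>k$, take $g$ to be the inclusion. For $m\le k$, the map $g$ would send an $m$-simplex into its boundary while preserving its proper faces, which Sperner's lemma excludes.

## 7. Conclusion

For deterministic protocols whose convergence is uniform over the switching signals, stable consensus on a manifold is governed by the treewidth of the network. A bramble yields signals that make every convergent protocol behave almost continuously, and a tree decomposition yields a matching protocol. For poses, unwinding can be removed only on trees. On all other networks, logarithmic averaging already has the smallest unwinding set in the sense of Theorem 11.

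Several questions remain open. We have not determined the exact threshold when some links are permanently one-way, or when switching is slow compared with the latency, although Remark 10 shows that an obstruction persists in the latter case. The protocol (12) also starts from prescribed weights and stores initial poses. It would be useful to have a version that recovers from arbitrary internal states.

## Appendix A. Auxiliary facts and proofs

Both facts are standard, and are proved here in the form in which they are used.

**Proposition A.1.** *For signals in $\Sigma_B$, iteration (10), from any initial vectors, converges exponentially to a common limit. Relative to the initial diameter, the constants depend only on $n$, $B$, $\tau$, and the dimension of the vectors.*

*Proof.* Consider one coordinate. Let $[a,b]$ be the smallest interval containing all values at times $t_0-\tau,\dots,t_0$. All later values lie in it. For $t\ge t_0$, put $\eta_t=n^{t_0-t}(b-a)/2$. Call an agent *low* at time $t$ if its value is at most $b-\eta_t$, and *high* if its value is at least $a+\eta_t$. At time $t_0$, every agent is in at least one class.

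All weights in (10) are at least $1/n$. Hence a low agent stays low. Also, if $j$ is low at time $s$ and $j\in N_i(t)$ with $t>s+\tau$, then $i$ is low at time $t$. The same statements hold for high agents.

The union of the graphs of rounds $s+\tau+1,\dots,s+\tau+B$ has a root, which belongs to one of the classes at time $s$. Unless that class is already $\mathcal V$, it grows by time $s+\tau+B$. Consequently, one class equals $\mathcal V$ by time $t_0+n(B+\tau)$. With $T=n(B+\tau)+\tau$, the interval at time $t_0+T$ has length at most $(1-n^{-T}/2)(b-a)$. Iteration gives the result. ∎

**Proposition A.2.** *Suppose that every continuous map from the boundary of a $j$-simplex to $M_0$ extends continuously over the simplex. For each $\Lambda$ there is $\Lambda'$ such that every $\Lambda$-Lipschitz boundary map has a $\Lambda'$-Lipschitz extension.*

*Proof.* By a bi-Lipschitz change of variables, replace the simplex by the unit ball. By the Arzelà–Ascoli theorem, finitely many $\Lambda$-Lipschitz maps on the sphere are $\varepsilon_0/2$-dense among all such maps. Extend each of them over the ball, and approximate the extension within $\varepsilon_0/2$ by a smooth map into $M_0$.

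Any $\Lambda$-Lipschitz map $f$ is then within $\varepsilon_0$, on the sphere, of one of these finitely many smooth maps, say $G$. For a unit vector $u$, define the extension at $su$ to be $G(2su)$ if $0\le s\le1/2$, and

$$\Pi\big((2-2s)G(u)+(2s-1)f(u)\big)\qquad\text{if }1/2\le s\le1.$$

Its Lipschitz constant is bounded independently of $f$. ∎

## References

[1] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[2] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[3] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[4] H. J. Savino, L. C. A. Pimenta, J. A. Shah, and B. V. Adorno, "Pose consensus based on dual quaternion algebra with application to decentralized formation control of mobile manipulators," *J. Franklin Inst.*, vol. 357, 2020. arXiv:1810.08871.

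[5] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[6] C. G. Mayhew, R. G. Sanfelice, J. Sheng, M. Arcak, and A. R. Teel, "Quaternion-based hybrid feedback for robust global attitude synchronization," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] F. Lin, M. Wang, H. Su, Z. Zeng, and A. Tayebi, "Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3)," arXiv:2611.12851, 2026.

[8] A. Sarlette and R. Sepulchre, "Synchronization on the circle," arXiv:0901.2408, 2009.

[9] J. Markdahl, "A geometric obstruction to almost global synchronization on Riemannian manifolds," arXiv:1808.00862, 2018.

[10] M. Herlihy and N. Shavit, "The topological structure of asynchronous computability," *J. ACM*, vol. 46, 1999.

[11] M. Herlihy, D. Kozlov, and S. Rajsbaum, *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2013.

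[12] Y. Afek and E. Gafni, "A simple characterization of asynchronous computations," *Theor. Comput. Sci.*, vol. 561, 2015.

[13] P. Fraigniaud, M. H. Nguyen, and A. Paz, "Agreement tasks in fault-prone synchronous networks of arbitrary structure," arXiv:2410.21538, 2024.

[14] A. Albert and S. Rajsbaum, "Solving approximate agreement on continuous and discrete spaces," arXiv:2606.23260, 2026.

[15] J. Rybicki and Y. Verbitsky, "Solvability of approximate agreement on graphs and simplicial complexes," arXiv:2606.24666, 2026.

[16] R. Diestel, *Graph Theory*, 5th ed. Springer, 2017.

[17] P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width," *J. Combin. Theory Ser. B*, vol. 58, 1993.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998, Sections 2.8 and 9.3.

[19] B. Charron-Bost and S. Moran, "MinMax algorithms for stabilizing consensus," *Distrib. Comput.*, vol. 34, 2021.

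[20] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001, Section 2.1.

[21] N. Santoro and P. Widmayer, "Time is not a healer," in *Proc. STACS*, 1989.
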